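\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\scrE}{\mathscr{E}}
\newcommand{\scrD}{\mathscr{D}}
\newcommand{\scrG}{\mathscr{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\sbb}{\mathbf{s}}
\newcommand{\ReLU}{\mathrm{ReLU}}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{setting}{Setting}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Generalization Error of Chart Autoencoders:\\ A Short Proof by Vector Quantization}
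\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Havrilla, Lai and Liao proved that a chart autoencoder trained on $n$ pairs of noisy and clean samples from a $d$-dimensional manifold in $\RR^D$ removes normal noise, with squared generalization error of order $(D^2\log^3D)\,n^{-\frac{2}{d+2}}\log^4n$. We give a short proof that uses no atlas, no partition of unity and no approximation theorem for neural networks. The trained autoencoder is compared with a nearest-neighbor quantizer, which two explicit ReLU networks reproduce exactly on the training set. The encoder is a difference quotient of a maximum of affine functions, and the decoder is a polygonal curve. The proof covers every noise level below the reach, respects all of the original size constraints, and gives the sharper bound $D^2\log^2(nD)\,n^{-\frac{2}{d+2}}$. A few more lines handle noise with a tangential component.
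\end{abstract}

\section{Introduction}

High-dimensional data often vary along only a few directions. A standard model places such data near a $d$-dimensional manifold $\cM\subset\RR^D$, and asks for learning rates whose exponent involves $d$ and not $D$. An autoencoder uses this structure by passing its input through a short latent vector before reconstructing it. The chart autoencoder of \citet{schonsheck} accommodates manifolds of any topology by giving each chart its own block of latent coordinates.

A statistical theory for this model was developed by \citet{liu}. Their main result (Theorem 2 of that paper) concerns empirical risk minimization over ReLU encoders and decoders with latent dimension $C_\cM(d+1)$, where $C_\cM$ is the number of charts. If the noise is normal to $\cM$ and smaller than its reach, the squared generalization error is at most
\begin{equation}\label{eq.old}
C(D^2\log^3D)\,n^{-\frac{2}{d+2}}\log^4n.
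\end{equation}
Most of their proof goes into approximating the projection $\pi$ onto $\cM$ uniformly on a tube. They build two nested atlases, regroup a partition of unity of \citet{cloninger} to fit them, and extend the inverse charts by Kirszbraun's theorem. The charts, their inverses, the partition of unity and the products joining them are then approximated with the theorems of \citet{cloninger} and \citet{yarotsky}. The recent extension to Gaussian noise and unions of manifolds by \citet{yan} follows the same route.

We observe that none of this is needed for \eqref{eq.old}. It is enough to exhibit one autoencoder with small \emph{training} loss, and this autoencoder may be chosen after the sample is drawn. Rounding each input to an almost nearest point of a net of $\cM$ gives a small loss, and on a finite sample ReLU networks can do this rounding exactly. Informally, the outcome is as follows.

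\begin{theorem*}[Informal]
Under the assumptions of \citet[Theorem 2]{liu}, and with network sizes within the bounds stated there, every empirical risk minimizer $(\widehat\scrE,\widehat\scrD)$ satisfies
\[
\EE\|\widehat\scrD\circ\widehat\scrE(\xb)-\pi(\xb)\|_2^2\le CD^2\log^2(nD)\,n^{-\frac{2}{d+2}},
\]
with $C$ independent of $n$ and $D$. This holds in latent dimension $C_\cM(d+1)$, and in any other fixed latent dimension.
\end{theorem*}

The only results used without proof are two classical facts about reach, which \citet{liu} also rely on, directly or through the papers they cite.

Section \ref{sec.pre} states these facts and defines the network classes. Section \ref{sec.main} gives the theorems and relates the argument to earlier work. The theorems are proved in Section \ref{sec.proof} from two lemmas, whose proofs are in Appendix \ref{sec.lemmas}. Section \ref{sec.con} concludes.

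\medskip
\noindent\textbf{Notation}: Vectors are bold. We write $|\cM|$ for the volume of $\cM$, $\omega_d$ for the volume of the unit ball of $\RR^d$, and $B_r(\vb)$ for the open Euclidean ball of radius $r$ about $\vb$.

\section{Preliminary}\label{sec.pre}

\subsection{Manifolds}

Throughout, $\cM\subset\RR^D$ is a compact smooth manifold of dimension $d\ge1$ without boundary, so $D\ge2$. Its tangent and normal spaces at $\vb$ are $T_\vb\cM$ and $T_\vb^\perp\cM$. Its reach $\tau>0$ is the largest number such that each $\xb$ at distance less than $\tau$ from $\cM$ has a unique nearest point $\pi(\xb)\in\cM$.

\begin{lemma}[{\citealp[Theorem 4.18]{federer}; \citealp[Lemma 5.3]{niyogi}}]\label{lem.reach}
Let $\ub,\vb\in\cM$ and $0<r<\tau/2$.
\begin{itemize}
\item[(i)] The distance from $\ub-\vb$ to $T_\vb\cM$ is at most $\|\ub-\vb\|_2^2/(2\tau)$.
\item[(ii)] The volume of $\cM\cap B_r(\vb)$ is at least $\cos^d(\arcsin\frac{r}{2\tau})\,\omega_dr^d$.
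\end{itemize}
\end{lemma}

For $0<\varepsilon\le\tau/2$, let $\{\ub_1,\dots,\ub_N\}$ be a maximal $\varepsilon$-separated subset of $\cM$. It is an \emph{$\varepsilon$-net}: every point of $\cM$ is within distance $\varepsilon$ of it. The balls $B_{\varepsilon/2}(\ub_k)$ are disjoint and the cosine in (ii) exceeds $1/2$, so
\begin{equation}\label{eq.net}
N\le|\cM|\,\omega_d^{-1}(4/\varepsilon)^d.
\end{equation}

\subsection{Neural networks}

A network with $L$ layers is a map $f=A_L\circ\ReLU\circ A_{L-1}\circ\cdots\circ\ReLU\circ A_1$, where the $A_\ell$ are affine and $\ReLU(a)=\max\{a,0\}$ acts on each coordinate. Its parameters are the weights and biases of the $A_\ell$, and its width is the largest of their output dimensions. As in \citet{liu}, $\cF(a,b;L,p,K,\kappa,R)$ is the class of networks $f:\RR^a\to[-R,R]^b$ with $L$ layers, width at most $p$, and at most $K$ nonzero parameters, all lying in $[-\kappa,\kappa]$.

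\section{Main results}\label{sec.main}

\subsection{Problem setup}

\begin{setting}\label{set.normal}
Fix $q\in[0,\tau)$. Let $\vb$ be a random point of $\cM$ and let $\xb=\vb+\wb$, where the random noise satisfies $\wb\in T_\vb^\perp\cM$ and $\|\wb\|_2\le q$. The training set $\cS=\{(\xb_i,\vb_i)\}_{i=1}^n$ consists of $n\ge2$ independent copies of $(\xb,\vb)$.
\end{setting}

In this setting $\vb=\pi(\xb)$. Let $B$ be such that $[-B,B]^D$ contains all points within distance $q$ of $\cM$. For a latent dimension $m$, the encoder and decoder range over
\[
\cF^\scrE=\cF(D,m;L_\scrE,p_\scrE,K_\scrE,\kappa_\scrE,R_\scrE),\qquad
\cF^\scrD=\cF(m,D;L_\scrD,p_\scrD,K_\scrD,\kappa_\scrD,R_\scrD).
\]
The trained autoencoder is $\widehat\scrG=\widehat\scrD\circ\widehat\scrE$, for any measurable choice of
\begin{equation}\label{eq.erm}
(\widehat\scrE,\widehat\scrD)\in\operatorname*{argmin}_{\scrE\in\cF^\scrE,\ \scrD\in\cF^\scrD}\ \frac1n\sum_{i=1}^n\|\scrD\circ\scrE(\xb_i)-\vb_i\|_2^2.
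\end{equation}

\subsection{Generalization error for normal noise}

\begin{theorem}\label{thm.main}
In Setting \ref{set.normal}, let $m\ge1$ be any integer. One can choose the network sizes, independently of $\cS$ and of the law of $(\xb,\vb)$, with
\begin{gather*}
L_\scrE=O(\log(nD)),\quad L_\scrD=O(\log n),\quad p_\scrE=p_\scrD=O\big(n^{\frac{d}{d+2}}+D\big),\quad K_\scrE=K_\scrD=O\big(Dn^{\frac{d}{d+2}}\big),\\
\kappa_\scrE=\kappa_\scrD=2,\quad R_\scrE=\max\{\tau/4,1\},\quad R_\scrD=B,
\end{gather*}
so that every minimizer in \eqref{eq.erm} satisfies
\begin{equation}\label{eq.new}
\EE_\cS\EE_{\xb}\|\widehat\scrD\circ\widehat\scrE(\xb)-\pi(\xb)\|_2^2\le CD^2\log^2(nD)\,n^{-\frac{2}{d+2}}.
\end{equation}
The implied constants depend only on $d,\tau,B,m$ and $|\cM|$. The constant $C$ depends on these and on $q$.
\end{theorem}

Taking $m=C_\cM(d+1)$ gives Theorem 2 of \citet{liu}. Indeed, Table \ref{tab.size} shows that each size obeys the bound required there. Moreover $\log(nD)\le3\log n\log D$ for $n,D\ge2$, so \eqref{eq.new} implies \eqref{eq.old}.

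\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c|c}
\hline
 & & \citet[Theorem 2]{liu} & Theorem \ref{thm.main}\\
\hline
Encoder & $L_\scrE$ & $O(\log^2n+\log D)$ & $O(\log n+\log D)$\\
 & $p_\scrE$ & $O(D\nu)$ & $O(\nu+D)$\\
 & $K_\scrE$ & $O((D\log D)\,\nu\log^2n)$ & $O(D\nu)$\\
 & $\kappa_\scrE$ & $O(n^{2/(d+2)})$ & $2$\\
\hline
Decoder & $L_\scrD$ & $O(\log^2n+\log D)$ & $O(\log n)$\\
 & $p_\scrD$ & $O(D\nu)$ & $O(\nu+D)$\\
 & $K_\scrD$ & $O(D\nu\log^2n+D\log D)$ & $O(D\nu)$\\
 & $\kappa_\scrD$ & $O(n^{1/(d+2)})$ & $2$\\
\hline
\end{tabular}
\caption{Network sizes, with $\nu=n^{d/(d+2)}$. The output bounds $R_\scrE$ and $R_\scrD$ are the same in both theorems.}
\label{tab.size}
\end{table}

The proof, given in Section \ref{proof.main}, has three steps.

\noindent{\bf Step 1: Quantizing the sample.} Two explicit networks send every $\xb_i$ to an almost nearest point of an $\varepsilon$-net (Lemma \ref{lem.quant}).

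\noindent{\bf Step 2: Bounding the training loss.} Since $q<\tau$, a net point that is almost nearest to $\xb_i$ lies within $O(\varepsilon)$ of $\vb_i$. So the training loss is $O(\varepsilon^2)$ for every sample.

\noindent{\bf Step 3: Passing to the test loss.} Rounding the parameters leaves finitely many networks, to which one exponential moment bound applies (Lemma \ref{lem.var}).

\medskip
Several ingredients come from earlier work. Quantization as a method of manifold learning was analyzed by \citet{canas}, and its link with maxima of affine functions in ReLU networks was emphasized by \citet{balestriero}. Among recent constructions of projection-type maps, \citet{fu} average nearly minimizing candidates computed in charts, and \citet{fukumizu} use objectives that are affine in the input. Encoding a cell by a scalar codeword, away from cell boundaries, is a known device in $L^p$ approximation \citep{park,kim}, and polygonal curves through prescribed points serve as generators in \citet{yang}. The closest work in spirit is that of \citet{kvalheim}, who avoid topological obstructions to autoencoding by cutting the manifold along a set that misses a given finite sample. Their theorem is qualitative and concerns noise-free data.

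What we add is the encoder \eqref{eq.encoder}, with its pigeonhole choice of tie-breaking, and the observation that it can replace the entire approximation argument behind \eqref{eq.old}. Step 3 is standard. Its rounding argument is that of \citet[Lemma 5]{schmidt}, and the splitting \eqref{eq.split} is the one used by \citet{liu}.

\subsection{Extension to general noise}

\begin{setting}\label{set.general}
Everything is as in Setting \ref{set.normal}, except that $\xb=\vb+\wb+\sbb$, where $\sbb\in T_\vb\cM$ and $\EE\|\sbb\|_2^2\le\sigma^2$.
\end{setting}

\begin{theorem}\label{thm.general}
In Setting \ref{set.general}, with the network classes of Theorem \ref{thm.main}, every minimizer in \eqref{eq.erm} satisfies
\[
\EE_\cS\EE_{(\xb,\vb)}\|\widehat\scrD\circ\widehat\scrE(\xb)-\vb\|_2^2\le CD^2\log^2(nD)\,n^{-\frac{2}{d+2}}+\frac{17\sigma^2}{(1-q/\tau)^2},
\]
where $C$ depends only on $d,\tau,q,B,m$ and $|\cM|$.
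\end{theorem}

This contains Theorem 3 of \citet{liu}, and is proved in Section \ref{proof.general}. The tangential noise may be unbounded, and $\xb$ need not stay within the reach of $\cM$.

\section{Proof of main results}\label{sec.proof}

In both settings we write the error as
\begin{equation}\label{eq.split}
\EE_\cS\EE_{(\xb,\vb)}\|\widehat\scrG(\xb)-\vb\|_2^2={\rm T_1}+{\rm T_2},\qquad
{\rm T_1}=2\,\EE_\cS\Big[\frac1n\sum_{i=1}^n\|\widehat\scrG(\xb_i)-\vb_i\|_2^2\Big],
\end{equation}
which defines ${\rm T_2}$. Put $\rho=q/\tau<1$ and $\varepsilon=\frac\tau2n^{-\frac1{d+2}}$. By \eqref{eq.net}, $\cM$ has an $\varepsilon$-net $\ub_1,\dots,\ub_N$ with $N=O(n^{\frac d{d+2}})$.

\subsection{Proof of Theorem \ref{thm.main}}\label{proof.main}

\begin{proof}
$\bullet$ {\bf Bounding ${\rm T_1}$.} The following lemma involves no manifold. It is proved in Appendix \ref{proof.quant}.

\begin{lemma}\label{lem.quant}
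Let $\ub_1,\dots,\ub_N\in[-B,B]^D$ and $\varepsilon>0$. There are sizes
\[
L_\scrE=O\big(\log(nND(1+\varepsilon^{-1}))\big),\quad L_\scrD=O(\log(2N)),\quad p=O(N+D+m),\quad K=O(DN+L_\scrE),
\]
with implied constants depending only on $B$, for which the following holds. Given any $\xb_1,\dots,\xb_n\in\RR^D$, there are $\scrE\in\cF(D,m;L_\scrE,p,K,2,1)$ and $\scrD\in\cF(m,D;L_\scrD,p,K,2,B)$ such that, for every $i$,
\begin{equation}\label{eq.quant}
\scrD\circ\scrE(\xb_i)\in\{\ub_1,\dots,\ub_N\}\quad\text{and}\quad\|\xb_i-\scrD\circ\scrE(\xb_i)\|_2^2\le\min_j\|\xb_i-\ub_j\|_2^2+\varepsilon^2.
\end{equation}
\end{lemma}

Applied to our net, the lemma gives sizes of the orders listed in Theorem \ref{thm.main}. We use them to define $\cF^\scrE$ and $\cF^\scrD$, noting that $R_\scrE\ge1$.

For $\xb=\vb+\wb$ and any $\ub\in\cM$, expanding the square and applying Lemma \ref{lem.reach}(i) gives
\begin{equation}\label{eq.geom}
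\Big|\,\|\xb-\ub\|_2^2-\|\xb-\vb\|_2^2-\|\ub-\vb\|_2^2\,\Big|=2|\langle\wb,\ub-\vb\rangle|\le\rho\|\ub-\vb\|_2^2.
\end{equation}
Fix the sample and take $\scrE,\scrD$ from Lemma \ref{lem.quant}. Let $\ub=\scrD\circ\scrE(\xb_i)$, and let $\ub'$ be a net point within $\varepsilon$ of $\vb_i$. By \eqref{eq.geom}, then \eqref{eq.quant}, then \eqref{eq.geom} again,
\begin{equation}\label{eq.chain}
(1-\rho)\|\ub-\vb_i\|_2^2\le\|\xb_i-\ub\|_2^2-\|\xb_i-\vb_i\|_2^2\le\|\xb_i-\ub'\|_2^2-\|\xb_i-\vb_i\|_2^2+\varepsilon^2\le3\varepsilon^2.
\end{equation}
The training loss of $\widehat\scrG$ is at most that of $\scrD\circ\scrE$. Hence ${\rm T_1}\le6\varepsilon^2/(1-\rho)$.

\medskip
\noindent$\bullet$ {\bf Bounding ${\rm T_2}$.} The next lemma holds for arbitrary network sizes. It is proved in Appendix \ref{proof.var}.

\begin{lemma}\label{lem.var}
Suppose $R_\scrD=B$. Put $L=L_\scrE+L_\scrD$, $K=K_\scrE+K_\scrD\ge1$, $p=\max\{p_\scrE,p_\scrD\}$, $\kappa=\max\{\kappa_\scrE,\kappa_\scrD,1\}$ and $\Lambda=(p+1)\kappa$. In either setting,
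\[
{\rm T_2}\le\frac{8DB^2K}{n}\big(\log n+4L\log\Lambda\big)+\frac{12DB}{n}\big(1+\EE\|\xb\|_\infty\big).
\]
\end{lemma}

\noindent$\bullet$ {\bf Combining the two bounds.} For our classes $K=O(Dn^{\frac d{d+2}})$, while $L$ and $\log\Lambda$ are $O(\log(nD))$. Since $\|\xb\|_\infty\le B$, we obtain
\[
{\rm T_1}+{\rm T_2}\le\frac{3\tau^2}{2(1-\rho)}\,n^{-\frac2{d+2}}+O\big(D^2\log^2(nD)\,n^{-\frac2{d+2}}\big).
\]
As $\vb=\pi(\xb)$, this is \eqref{eq.new}.
\end{proof}

\begin{remark}[Larger classes]
The bound on ${\rm T_1}$ holds for any classes containing the networks of Lemma \ref{lem.quant}, and extra layers cost these networks $O(D)$ parameters each (Appendix \ref{proof.quant}). If $p$ and $\kappa$ are polynomial in $nD$, Lemma \ref{lem.var} then gives the error $O(n^{-2/(d+2)}+DKL\log(nD)/n)$. So \eqref{eq.old} holds for all such classes with $KL=O((D\log^2D)\,n^{d/(d+2)}\log^3n)$.

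We read the $O(\cdot)$ sizes in \citet[Theorem 2]{liu} in the usual way, as upper bounds on a suitably chosen architecture. If all of them are attained at once, our estimate has $\log^5n$ in place of $\log^4n$. So does the covering number bound of that paper, whose evaluation there uses one factor $\log\varepsilon^{-1}$ in $K_\scrE+K_\scrD$ where the stated sizes have two.
\end{remark}

\subsection{Proof of Theorem \ref{thm.general}}\label{proof.general}

\begin{proof}
The right side of \eqref{eq.geom} gains the term
\[
2|\langle\sbb,\ub-\vb\rangle|\le\frac{1-\rho}2\|\ub-\vb\|_2^2+\frac{2\|\sbb\|_2^2}{1-\rho}.
\]
The chain \eqref{eq.chain} therefore becomes $\frac{1-\rho}2\|\ub-\vb_i\|_2^2\le3\varepsilon^2+\frac{4}{1-\rho}\|\sbb_i\|_2^2$, which gives
\[
{\rm T_1}\le\frac{12\varepsilon^2}{1-\rho}+\frac{16\sigma^2}{(1-\rho)^2}.
\]
Now $\EE\|\xb\|_\infty\le B+\sigma$, so the bound on ${\rm T_2}$ grows by at most $12DB\sigma/n\le\sigma^2+36D^2B^2/n^2$. Adding the two bounds proves the theorem.
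\end{proof}

\section{Conclusion}\label{sec.con}

The generalization bound for chart autoencoders follows from a net of the manifold, one inequality for the reach, and a count of parameters. The comparison autoencoder uses a single latent coordinate, so the rate $n^{-2/(d+2)}$ in mean square does not depend on the chart structure. Latent dimension and topology do matter for uniform reconstruction. We have not reproved the uniform approximation result of \citet[Lemma 4]{liu}, which is of separate interest but is not required for their theorem.

\appendix
\section*{Appendix}
\section{Proof of lemmas}\label{sec.lemmas}

\subsection{Proof of Lemma \ref{lem.quant}}\label{proof.quant}

\begin{proof}
$\bullet$ {\bf The encoder.} Minimizing $\|\xb-\ub_k\|_2^2$ over $k$ is the same as maximizing $2\langle\xb,\ub_k\rangle-\|\ub_k\|_2^2$, which is affine in $\xb$. We tilt these scores and, as in the envelope theorem, read the winning index from the slope of the maximum. Let
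\[
\Phi(\xb,t)=\max_{1\le k\le N}\Big\{2\langle\xb,\ub_k\rangle-\|\ub_k\|_2^2+\frac kN\,t\Big\}.
\]
For fixed $\xb$, this is a convex piecewise affine function of $t$. Its slopes lie in $\{1/N,\dots,N/N\}$, so it has at most $N-1$ breakpoints.

Cut $[0,\varepsilon^2]$ into $nN$ intervals of length $\eta=\varepsilon^2/(nN)$. The $n$ functions $\Phi(\xb_i,\cdot)$ have fewer than $nN$ breakpoints in total, so one of the intervals, say $[t,t+\eta]$, has none in its interior. Define
\begin{equation}\label{eq.encoder}
e(\xb)=\frac{\Phi(\xb,t+\eta)-\Phi(\xb,t)}{\eta},\qquad\scrE(\xb)=(e(\xb),0,\dots,0)\in\RR^m.
\end{equation}
Being an average of slopes, $e(\xb)$ lies in $[0,1]$ for all $\xb\in\RR^D$. For each $i$, a single index $k=k(i)$ attains the maximum $\Phi(\xb_i,\cdot)$ on all of $[t,t+\eta]$. Therefore $e(\xb_i)=k/N$, and for every $j$,
\[
\|\xb_i-\ub_k\|_2^2\le\|\xb_i-\ub_j\|_2^2+\frac{k-j}N\,t\le\|\xb_i-\ub_j\|_2^2+\varepsilon^2.
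\]

\noindent$\bullet$ {\bf The decoder.} For $\zb\in\RR^m$, let
\[
\scrD(\zb)=\ub_1+N\sum_{k=1}^{N-1}(\ub_{k+1}-\ub_k)\Big[\ReLU\Big(z_1-\frac kN\Big)-\ReLU\Big(z_1-\frac{k+1}N\Big)\Big].
\]
Its image is the polygonal curve through $\ub_1,\dots,\ub_N$, which lies in $[-B,B]^D$. It equals $\ub_k$ when $z_1=k/N$. This proves \eqref{eq.quant}.

\medskip
\noindent$\bullet$ {\bf Network sizes.} Large weights can be traded for depth \citep[cf.][]{elbrachter}. To multiply the output $\yb\in\RR^b$ of a network by $\lambda\ge1$, put $J=1+\lfloor\log_2\lambda\rfloor$. Form $\ReLU(\yb)$ and $\ReLU(-\yb)$, multiply both by $\lambda^{1/J}\le2$ in each of $J$ new layers, and subtract in the last one. This duplicates the old output layer and adds $J$ layers, each with width at most $2b$ and $2b$ nonzero parameters. Any larger $J$ works as well.

The decoder has one hidden layer of $N$ neurons with parameters in $[-1,1]$, and an output layer with $O(DN)$ parameters bounded by $4BN$. Divide the output layer by $\lambda=1+4BN$ and restore the factor as above. This gives depth $O(\log(2N))$, width $O(N+D)$ and $O(DN)$ nonzero parameters, all in $[-2,2]$.

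For the encoder, put $A=2B+DB^2+\varepsilon^2$. Then $\Phi(\cdot,t)/A$ is a maximum of $N$ affine functions with coefficients in $[-1,1]$. Repeat some of them so that their number is a power of two in $[2,2N]$, and take the maximum along a binary tree \citep[as in][]{arora} using
\[
\max\{a,b\}=\ReLU(a-b)+\ReLU(b)-\ReLU(-b).
\]
The tree has $O(\log(2N))$ layers and fewer than $6N$ hidden neurons. Each neuron of the first layer has $D+1$ parameters, all in $[-2,2]$. Each later neuron has at most six nonzero parameters, all equal to $\pm1$. Running the trees for $t$ and $t+\eta$ side by side and subtracting gives $\eta\,e(\xb)/A$. Finally, multiply by
\[
\lambda=A/\eta=nN\big(1+(2B+DB^2)\varepsilon^{-2}\big)
\]
and append $m-1$ zero outputs. This gives the stated depth $L_\scrE$, width $O(N+m)$ and $O(DN+L_\scrE)$ nonzero parameters, all in $[-2,2]$. The points $\xb_i$ enter only through $t$, which appears only in the biases of the first layer, so the size bounds do not depend on them.
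\end{proof}

\subsection{Proof of Lemma \ref{lem.var}}\label{proof.var}

\begin{proof}
For $\scrG=\scrD\circ\scrE$ with $\scrE\in\cF^\scrE$ and $\scrD\in\cF^\scrD$, the loss $h_\scrG(\xb,\vb)=\|\scrG(\xb)-\vb\|_2^2$ lies in $[0,H]$, where $H=4DB^2$. Put
\[
Z(\scrG)=\EE_{(\xb,\vb)}h_\scrG-\frac2n\sum_{i=1}^nh_\scrG(\xb_i,\vb_i),\qquad\text{so that}\qquad{\rm T_2}=\EE_\cS Z(\widehat\scrG).
\]

\noindent$\bullet$ {\bf Finitely many networks.} Since $\exp(-s)\le1-s/2$ on $[0,1]$, each fixed $\scrG$ satisfies
\[
\EE_\cS\exp\Big(\frac{nZ(\scrG)}{2H}\Big)\le\exp\Big(\frac{n\EE h_\scrG}{2H}\Big)\Big(1-\frac{\EE h_\scrG}{2H}\Big)^n\le1.
\]
By Jensen's inequality, any fixed $\scrG_1,\dots,\scrG_Q$ therefore satisfy
\begin{equation}\label{eq.finite}
\EE_\cS\max_jZ(\scrG_j)\le\frac{2H}n\log\sum_{j=1}^Q\EE_\cS\exp\Big(\frac{nZ(\scrG_j)}{2H}\Big)\le\frac{2H}n\log Q.
\end{equation}

\noindent$\bullet$ {\bf Rounding the parameters.} Note that $p\ge\max\{D,m\}$. After padding the hidden layers with zero neurons, all pairs $(\scrE,\scrD)$ share one layout with at most $Lp(p+1)$ parameters, of which at most $K$ are nonzero.

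Let $\beta=(nL\Lambda^L)^{-1}$, and cut $[-\kappa,\kappa]$ into at most $3\kappa/\beta$ intervals of length at most $\beta$. Specify a cell of parameter vectors by listing $K$ positions (repetitions allowed) with an interval for each, and requiring the other positions to vanish. These cells cover the class. Since $L\ge2$ and $\Lambda\ge2$, their number is at most
\[
\big(3Lp(p+1)\kappa/\beta\big)^K\le\big(3nL^2\Lambda^{L+2}\big)^K\le\big(n\Lambda^{4L}\big)^K.
\]
From each cell that meets the class, choose one member $\scrG_j$ of the class.

Let $\scrG$ lie in the same cell as $\scrG_j$. Both are compositions of $L$ affine maps, each followed by $\ReLU$ or the identity. Fix $\xb$ and put $r=1+\|\xb\|_\infty$. By induction, their outputs after $\ell$ layers have sup norm at most $\Lambda^\ell r$. The sup norm $\Delta_\ell$ of the difference of these outputs thus satisfies $\Delta_0=0$ and $\Delta_\ell\le\Lambda\Delta_{\ell-1}+\beta\Lambda^\ell r$. Hence $\Delta_L\le L\beta\Lambda^Lr=r/n$, and
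\[
|h_\scrG-h_{\scrG_j}|(\xb,\vb)=\big|\langle\scrG(\xb)-\scrG_j(\xb),\ \scrG(\xb)+\scrG_j(\xb)-2\vb\rangle\big|\le4DB\,r/n.
\]
Applying this to $\widehat\scrG$ in both terms of $Z$ gives
\[
{\rm T_2}\le\EE_\cS\max_jZ(\scrG_j)+\frac{12DB}n\big(1+\EE\|\xb\|_\infty\big).
\]
The lemma follows from \eqref{eq.finite} with $Q\le(n\Lambda^{4L})^K$.
\end{proof}

\end{document}
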